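\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{On a Short Proof of the Fairness Theorem\\ for Voting Consensus Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a weighted voting consensus protocol, each node polls a random sample of the network, drawn with replacement and with probabilities that depend on the weights. The protocol is \emph{fair} if splitting or merging nodes never changes their total voting power. M\"uller, Penzkofer, Camargo, and Saa showed that, when all sampled opinions count equally, fairness is equivalent to sampling in proportion to weight. Their proof reduces the problem to Cauchy's functional equation. We give a short, self-contained proof that needs neither this equation nor any regularity of the sampling function. The same argument shows that, under uniform sampling, no positive weighting of the opinions is fair, even for a single sample size.
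\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
Voting consensus protocols let a large network agree on a bit with little communication. In each round, a node asks a few randomly chosen nodes for their opinions and updates its own according to the mean of the answers. The fast probabilistic consensus (FPC), \cite{fpc}, is a protocol of this kind.

In a permissionless network identities are free, so influence has to be tied to a scarce resource, the \emph{weight} of a node. An example is mana in IOTA, \cite{weighted}. If a node gains influence by dividing its weight among several identities, the protocol invites Sybil attacks. If nodes gain by pooling their weight, it encourages centralization.

\subsection{Weights and fairness}
M\"uller, Penzkofer, Camargo, and Saa \cite{MPCS} call a voting scheme fair if neither gain is possible. Their main theorem concerns sampling with replacement followed by an unweighted mean. It says that such a scheme is fair exactly when nodes are sampled in proportion to their weight.

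The contribution of this note is a simpler proof of that theorem. We follow the \emph{excess} of a node, that is, its voting power minus its weight. In a fair scheme with two or three nodes, the excess of a node depends only on its own weight. Excesses sum to zero, so in a network with weights $a,a,1-2a$ the excess of the third node is $-2$ times that of the first. In this way any nonzero excess can be doubled in absolute value. Since excesses lie in $[-1,1]$, they must all vanish.

\subsection{Outline}
Section~\ref{sec:related} reviews the earlier proofs and the origin of the ideas we use. Section~\ref{sec:protocol} recalls the model. In Section~\ref{sec:fairness} we prove the theorem and draw two consequences for weighted means. Section~\ref{sec:discussion} compares the proofs.

\section{Related work}\label{sec:related}
\subsection{Weighted voting consensus protocols}
The model and Theorem~\ref{thm1} are due to \cite{MPCS}. The theorem is quoted in \cite{weighted}, which studies FPC with weights, and in \cite{greedy}, which treats a different sampling procedure. The only proof of it that we know is the original one. It writes fairness as an identity between fractions in the sampling function $f$, clears denominators, sets aside a degenerate case, and arrives at Cauchy's equation
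\begin{equation}\label{eq:cauchy}
f(a+b)=f(a)+f(b),\qquad a,b>0,\quad a+b<1.
\end{equation}
The linearity of $f$ is then stated without further argument.

This last step is a theorem in its own right. Cauchy's equation has nonlinear solutions, \cite{Hamel}, and one has to use $f\geq0$ to exclude them; see \cite{Aczel}, and \cite[Theorem~1]{WW} for the equation on an interval. The usual elementary argument treats rational multiples by induction, shows that $f$ is monotone, and approximates real numbers by rationals, e.g., \cite[Appendix~A]{Wilce}.

\subsection{Fairness}
The principle that immunity to splitting and merging forces proportionality is well known in the division of claims, \cite{ONeill,JMS}, and in the theory of block rewards, \cite{CPR,LS}. Chen, Papadimitriou, and Roughgarden \cite[Theorem~1]{CPR} give a short inductive proof in which all participants are split into equal units. It covers integer and rational weights, whereas the theorem of \cite{MPCS} concerns all real weights.

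The devices we use are classical. Subtracting the expected linear function and magnifying the bounded remainder is a standard way to treat additive functions that are bounded on an interval. The doubling relations \eqref{eq:doubling} below are a form of the equations for bold play in a fair game, \cite{DS}. Our observation is that these relations can be read off directly from two networks, so that the additivity of $f$ never has to be established.

\section{Voting consensus protocols}\label{sec:protocol}
Fairness depends only on a single round of queries, which we recall from \cite{MPCS}. A \emph{network} is a finite list $(m_1,\ldots,m_N)$ of positive real weights with sum $1$. A \emph{voting scheme} is a pair of functions $f:(0,1]\to[0,\infty)$ and $g:(0,1]\to(0,\infty)$. A querying node makes $k\geq1$ independent draws, each of which returns node $i$ with probability
\begin{equation*}
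p_i=\frac{f(m_i)}{S},\qquad S=\sum_{j=1}^N f(m_j).
\end{equation*}
For this to make sense, $S$ must be positive in every network. We assume nothing else about $f$ and $g$.

Let $y_i$ count the draws that return node $i$, and put $g_i=g(m_i)$. If the nodes hold opinions $s_i\in\{0,1\}$, the querying node computes the mean $\eta=\sum_i y_ig_is_i/\sum_j y_jg_j$ and compares it with a threshold. The \emph{voting power} of node $i$ is the coefficient of $s_i$ in $\mathbb{E}\eta$, namely
\begin{equation}\label{eq:power}
v_i=\mathbb{E}\left[\frac{y_ig_i}{\sum_{j=1}^N y_jg_j}\right].
\end{equation}
Two properties are immediate from \eqref{eq:power}:
\begin{enumerate}
\item[(P1)] the voting powers in a network are nonnegative and sum to $1$;
\item[(P2)] the voting power of a node does not depend on the order in which the nodes are listed.
\end{enumerate}
For $g\equiv1$ the denominator in \eqref{eq:power} equals $k$, so that
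\begin{equation}\label{eq:unweighted}
v_i=\frac{\mathbb{E}y_i}{k}=\frac{f(m_i)}{S}.
\end{equation}

\section{Fairness}\label{sec:fairness}
To \emph{split} node $i$ is to replace it by two nodes $i_1,i_2$ of weights $xm_i$ and $(1-x)m_i$, where $0<x<1$. We write $v'$ for the voting powers in the resulting network.

\begin{definition}[Fairness, \cite{MPCS}]
For a given $k$, a voting scheme is \emph{fair} if every split in every network satisfies
\begin{equation}\label{eq:fair}
v_i=v'_{i_1}+v'_{i_2}.
\end{equation}
\end{definition}

The probabilities $p_i$ do not change if $f$ is multiplied by a positive constant. Nor do they depend on $f(1)$, which occurs only in the network with one node. The conclusion $f=id$ of \cite[Theorem~1]{MPCS} therefore has to be read up to these two normalizations, and we make them explicit.

\begin{theorem}[\cite{MPCS}]\label{thm1}
Let $k\geq1$ and $g\equiv1$. Then $(f,g)$ is fair if and only if there is a constant $c>0$ such that $f(m)=cm$ for all $m\in(0,1)$.
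\end{theorem}

\begin{proof}
If $f(m)=cm$ on $(0,1)$, then $v_i=m_i$ in every network, and \eqref{eq:fair} holds.

Conversely, let the scheme be fair. For $0<a<1$, write the voting power of the first node of $(a,1-a)$ as $a+e(a)$. If the second node splits, its two parts keep its voting power, so by (P1) the first node keeps its own. Hence, by (P2), $v_i=m_i+e(m_i)$ in every network with two or three nodes. Summing over the nodes of $(a,1-a)$ and of $(a,a,1-2a)$ gives
\begin{equation}\label{eq:doubling}
\begin{aligned}
e(1-a)&=-e(a) &&\text{for } 0<a<1,\\
e(1-2a)&=-2e(a) &&\text{for } 0<a<\tfrac12.
\end{aligned}
\end{equation}
Let $D=\sup|e|$, which is at most $1$ by (P1). The second identity gives $|e|\leq D/2$ on $(0,\frac12)$. The first carries this bound to $(\frac12,1)$ and gives $e(\frac12)=0$. Thus $D\leq D/2$, so $D=0$ and
\begin{equation}\label{eq:prop}
v_i=m_i\quad\text{in every network with two or three nodes.}
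\end{equation}

By \eqref{eq:unweighted}, all nodes of such a network have the same ratio $f(m_i)/m_i=S>0$. Given $a,b\in(0,1)$, take $0<t<\min(1-a,1-b)$. The networks $(a,t,1-a-t)$ and $(b,t,1-b-t)$ show that $f(a)/a=f(t)/t=f(b)/b$.
\end{proof}

\begin{remark}
One may also admit nodes of weight $0$. Splitting the first node of $(0,1)$ then turns \eqref{eq:fair} into $f(0)/(f(0)+f(1))=2f(0)/(2f(0)+f(1))$. Since $f(1)>0$, this forces $f(0)=0$, and Theorem~\ref{thm1} holds with $[0,1)$ in place of $(0,1)$.
\end{remark}

The derivation of \eqref{eq:prop} used only fairness, (P1), and (P2), so it is valid for every $g$. This also settles the case of uniform sampling. By \cite[Theorem~2]{MPCS}, no scheme with $f\equiv1$ is fair for all $k$ at once. In fact, fairness fails for each $k$ separately.

\begin{theorem}\label{thm2}
Let $k\geq1$ and $f\equiv1$. Then $(f,g)$ is not fair for any positive function $g$.
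\end{theorem}

\begin{proof}
In the network $(a,1-a)$, all $k$ draws return the first node with probability $2^{-k}$. Hence $v_1\geq2^{-k}$, and \eqref{eq:prop} fails for $a<2^{-k}$.
\end{proof}

Finally, we let both functions vary. The result contains the two theorems of \cite{MPCS} about schemes that are fair for all $k$.

\begin{corollary}
A voting scheme $(f,g)$ is fair for all $k\geq1$ if and only if $f(m)/m$ and $g(m)$ are constant on $(0,1)$.
\end{corollary}

\begin{proof}
If both are constant, then $v_i=m_i$ in every network and for every $k$. Conversely, let the scheme be fair for $k=1$ and $k=2$. For $k=1$ the voting powers do not depend on $g$, so Theorem~\ref{thm1} shows that $f(m)/m$ is constant on $(0,1)$. Thus $p_i=m_i$, and for $k=2$ formula \eqref{eq:power} becomes
\begin{equation*}
v_i=m_i\sum_{j=1}^N m_j\,\frac{2g_i}{g_i+g_j}.
\end{equation*}
In a network with three nodes, choose $i$ with $g_i$ maximal. Every fraction in the sum is then at least $1$, and $v_i=m_i$ by \eqref{eq:prop}. Hence $g_1=g_2=g_3$. The two networks at the end of the proof of Theorem~\ref{thm1} now give $g(a)=g(t)=g(b)$ for all $a,b\in(0,1)$.
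\end{proof}

\section{Discussion}\label{sec:discussion}
Written out in full, the earlier proof of Theorem~\ref{thm1} has two stages: the algebraic reduction of fairness to \eqref{eq:cauchy}, and the solution of \eqref{eq:cauchy} among nonnegative functions. The proof in Section~\ref{sec:fairness} replaces both by the two identities \eqref{eq:doubling} and the inequality $D\leq D/2$. It uses no induction, no monotonicity, and no passage from rational to real weights, and it quotes no outside result.

The saving comes from working with the voting power instead of the sampling function. Voting power is bounded and normalized by definition, so the change of $S$ under a split never has to be computed. The degenerate case $f(m_i)=S$, which would need separate attention if $f$ had zeros, does not arise either. For the same reason the argument applies to weighted means without evaluating \eqref{eq:power}. In Theorem~\ref{thm2}, the probability of a single event then takes the place of the law of large numbers, dominated convergence, and Jensen's inequality used in \cite{MPCS}.

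\end{document}
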